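# Low rank approximation of sparse random matrices in the cut-norm: all or nothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be the adjacency matrix of a random $d$-regular graph on $n$ vertices, with $d$ fixed. We prove that for every $\epsilon>0$ there is a $c>0$ such that, with high probability, no real matrix of rank at most $cn$ improves by more than $\epsilon n$ on the cut-norm error of the best constant approximation of $A$. The required rank thus jumps from one to linear at a single threshold. For random graphs and binary matrices with prescribed bounded degrees, or with independent edges and constant average degree, the same holds with the constant matrix replaced by one whose rank is bounded independently of $n$.

Keywords: cut-norm, low rank approximation, random regular graphs.

AMS Subject Classification: 15A60, 05C80

## 1 The main results

For a real $n$ by $n$ matrix $A=(a_{ij})$ write
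$$\|A\|_C=\max_{S,T}\Big|\sum_{i\in S,\,j\in T}a_{ij}\Big|,\qquad e_r(A)=\min\{\|A-B\|_C:\ \operatorname{rank}(B)\le r\},$$
where $S$ ranges over sets of rows and $T$ over sets of columns. The first quantity is the *cut-norm*. Frieze and Kannan [13] showed that dense binary matrices have good approximations of bounded rank in this norm. Sufficient conditions for sparse matrices are given in [14] and [3].

Alon [1] observed that the identity matrix behaves very differently. A constant matrix approximates it with error $n/4$, and yet error $n/16$ requires rank $\Omega(n)$. He also noted that for random regular graphs rank one suffices when the permitted error is large enough, while linear rank is needed when it is small enough. What happens between these two ranges? Is there an accuracy at which a random regular graph needs rank $2$, or $\log n$, or $\sqrt n$?

Known estimates leave room for this. Let $J$ be the all-ones matrix. For a random $d$-regular graph with $d\ge3$, Friedman's eigenvalue bound [12] gives
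$$\|A-\tfrac dnJ\|_C\le\big(\tfrac12\sqrt{d-1}+o(1)\big)n.$$
In the other direction, the squared distances of the rows of $A$ from any $r$-dimensional subspace are each at most $d$, and sum to at least $dn-d^2r$. Applying [1, Corollary 2.4] to $A-B$ therefore gives
$$e_r(A)\ge \frac{\sqrt d}{4\sqrt2}\,(n-dr).$$
(In particular, the relative error attainable in rank one has order $d^{-1/2}$, rather than the order $(\log d)/d$ mentioned in [1].) The two bounds differ by a constant factor. Finer estimates for the cuts of random regular graphs of large degree come from spin glass theory [10], [6], but they compare $A$ only with constant matrices.

We show that there is no intermediate range. Throughout, *with high probability* means with probability tending to $1$ as $n\to\infty$, all other parameters being fixed.

**Theorem 1.1** *For every $d\ge1$ and $\epsilon>0$ there is a $c>0$ with the following property. Let $A$ be the adjacency matrix of a uniformly random $d$-regular graph on $n$ vertices, or a uniformly random $n$ by $n$ binary matrix with $d$ ones in each row and column. Then with high probability every real matrix $B$ of rank at most $cn$ satisfies*
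$$\|A-B\|_C\ \ge\ \min_{\alpha\in\mathbb R}\|A-\alpha J\|_C-\epsilon n .$$

For $d=1$ the matrix is the identity up to a permutation of the columns, and the minimum is $(1/4+o(1))n$. We recover the theorem of [1] with the optimal constant. This special case also follows from the classical formula for the approximation numbers of the identity map from $\ell_\infty^n$ to $\ell_1^n$, see [15]. For general $d$ our proof does not need the value of the minimum.

When the degrees vary, an approximation can exploit the local structure of the graph. We show that this is all it can exploit. A *$d$-bounded model* is either the adjacency matrix of a uniformly random simple graph on $n$ vertices with prescribed degrees, or a uniformly random $n$ by $n$ binary matrix with prescribed row and column sums. In both cases the prescribed numbers are realizable and at most $d$. In the second case we view the matrix as a bipartite graph whose two sides are the rows and the columns.

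The *$R$-type* of a vertex is the isomorphism class of the rooted subgraph induced on its ball of radius $R$, together with its side in the bipartite case. A matrix is *$R$-local* if its $(i,j)$ entry depends only on the $R$-types of $i$ and $j$. The rank of such a matrix is bounded in terms of $d$ and $R$. Let $\operatorname{loc}_R(A)$ be the cut-norm distance from $A$ to the space of $R$-local matrices.

**Theorem 1.2** *(i) For every $d\ge1$ and $\epsilon>0$ there are $R$, $n_0$ and $c>0$ such that in every $d$-bounded model with $n\ge n_0$, with probability at least $1-e^{-cn}$,*
$$e_{cn}(A)\ge \operatorname{loc}_R(A)-\epsilon n .$$
*(ii) For every $\lambda,\epsilon>0$ there are $r$ and $c>0$ with the following property. If $A$ is the adjacency matrix of $G(n,\lambda/n)$, or an $n$ by $n$ binary matrix with independent entries of mean $\lambda/n$, then with high probability $e_{cn}(A)\ge e_r(A)-\epsilon n$.*

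The underlying reason is that the cuts witnessing a large error are too numerous, and point in too many directions, for a matrix of small rank to correct them all. For regular graphs this takes the following form.

**Theorem 1.3** *For every $d\ge1$ and $\epsilon>0$ there is a $c>0$ such that with high probability a random $d$-regular graph on $n$ vertices has the following property. For every vertex set $S$ there is a sequence $S_1,\dots,S_K$ of sets of size $|S|$, with $K\ge e^{cn}$, such that the number of edges leaving each $S_i$ is within $\epsilon n$ of the number leaving $S$, and*
$$\big||S_i\cap S_j|-|S|^2/n\big|\le\epsilon n\qquad\text{for all } i\ne j.$$

In particular, for every fixed degree there are exponentially many nearly orthogonal, nearly minimum bisections. Such "multiple valleys" were established by Chatterjee [5] for the Sherrington–Kirkpatrick model. Exponentially many were obtained in [7] for mixed even $p$-spin models and in [9] for diluted spin glasses of large average degree. For diluted spin glasses with symmetric random couplings, [8] proves the related disorder chaos, at a polynomial rate, without assuming large degree.

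A union bound over $B$ is not available, since a matrix of rank $cn$ has order $n^2$ parameters while $A$ is described by $O(n\log n)$ bits. Instead, all three theorems follow from Lemma 2.3 below. It says that the non-local part of a vector chosen symmetrically from a random graph cannot be guessed after a small fraction of the edges is erased, even with exponentially many guesses. Passing from small noise to large noise by convexity is an idea from [5], and the principle that symmetry and stability force locality is familiar from Friedgut's work [11]. The additional step here is to apply convexity to a Markov chain that is told the correct guess, and to pay for this information in relative entropy.

Logarithms are natural, $\|x\|$ is the Euclidean norm, and we take $\epsilon<1$ and $n$ large.

## 2 Proofs

We need two known facts. The first is the factorization form of Grothendieck's inequality. The constant $8$ comes from $K_G<2$ and $\|B\|_{\infty\to1}\le4\|B\|_C$.

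**Lemma 2.1 (Grothendieck, see [16, Section 2])** *For every real matrix $B$ there are probability vectors $p,q$ such that for all $x,y$,*
$$|x^tBy|\le 8\|B\|_C\Big(\sum_ip_ix_i^2\Big)^{1/2}\Big(\sum_jq_jy_j^2\Big)^{1/2}.$$

The second concerns the configuration model. Fix a $d$-bounded model with vertex set $V$ and put $N=|V|$, so that $N$ is $n$ or $2n$. Attach to each vertex as many half-edges as its prescribed degree. A *pairing* is a perfect matching of the half-edges, which in the bipartite case must join opposite sides. We regard it as a multigraph on $V$. Let $\mu$ be the uniform distribution on pairings.

**Lemma 2.2 (see [2], [4])** *Under $\mu$ the multigraph is simple with probability at least a positive constant depending only on $d$. Conditioned on being simple, it has the distribution of the given model. In the two regular models the expected number of cycles of any fixed length is bounded.*

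Let $\Gamma$ be the group of permutations of the vertices and the half-edges that preserve incidence and, if there are sides, preserve each side. It acts on pairings, preserving $\mu$, and it acts on $\mathbb R^V$.

Types are defined for multigraphs just as for graphs. Given $R$ and a pairing $M$, let $P_M$ be the orthogonal projection of $\mathbb R^V$ that averages over each class of vertices of the same $R$-type. The *$t$-thinning* $M^-$ of $M$ is the partial pairing obtained by erasing each edge with probability $t$, independently of each other and of all previous choices.

**Lemma 2.3** *For every $d\ge1$ and $t,\delta\in(0,1)$ there are $R$, $N_0$ and $c>0$ such that the following holds for $N\ge N_0$. Let $(M,x)$ be a random pair taking finitely many values, where $M$ is a pairing and $x\in[-1,1]^V$. Suppose that*

*(a) the distribution of $(M,x)$ is $\Gamma$-invariant,*

*(b) $\Pr(M=m)\le e^{cN}\mu(m)$ for every pairing $m$, and*

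*(c) $P_Mx=0$.*

*Let $M^-$ be the $t$-thinning of $M$. Let $\mathcal L(M^-)$ be a nonempty set of at most $e^{cN}$ vectors of norm at most $1$, depending only on $M^-$. Then*
$$E\max_{w\in\mathcal L(M^-)}|\langle x,w\rangle|\le\delta\sqrt N .$$

**Proof:** We compare two processes that repeatedly erase and rebuild edges. If the lemma fails, the first keeps a positive correlation between its initial and final vectors. For the second, symmetry makes such a correlation exponentially unlikely. This is impossible, because the relative entropy of the two processes is small.

Choose positive integers $k$ and $R$, and then $c>0$, so that
$$(1-t)^k\le\frac1{2d^2},\qquad 2^{-R}\le\frac{\delta^{2k}}4,\qquad 10R\sqrt{kc}\le\frac{\delta^{2k}}4. \tag{1}$$
Put $\omega=(M,x)$. Let $W$ be the vector in $\pm\mathcal L(M^-)$ that maximizes $\langle x,W\rangle$, with ties broken by a fixed rule, and put $Q=(M^-,W)$. Assume that the conclusion is false. Since $E\langle x,W\rangle=E\langle E[x|Q],W\rangle$, the Cauchy–Schwarz inequality gives
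$$E\big\|E[x|Q]\big\|^2\ge\delta^2N. \tag{2}$$

*The two processes.* Each process produces a sequence
$$\omega_0,\ M_0^-,\ \omega_1,\ M_1^-,\ \dots,\ \omega_k,\qquad \omega_i=(M_i,x_i).$$
In both, $\omega_0$ is distributed as $\omega$ and $M_i^-$ is the $t$-thinning of $M_i$.

In the *guided* process we compute $Q_i=(M_i^-,W_i)$ from $(\omega_i,M_i^-)$ as above, and draw $\omega_{i+1}$ from the conditional distribution of $\omega$ given $Q=Q_i$.

In the *free* process $M_{i+1}$ is a uniformly random pairing containing $M_i^-$, and $x_{i+1}$ is drawn from $\kappa(\cdot|M_{i+1})$. Here $\kappa(\cdot|m)$ is the conditional distribution of $x$ given $M=m$, taken to be the point mass at $0$ if $\Pr(M=m)=0$. By (a), $\kappa$ commutes with the action of $\Gamma$.

In both processes $M_{i+1}$ contains $M_i^-$. We write $E_g$ and $E_f$ for the two expectations.

In the guided process $(\omega_i)$ is a stationary Markov chain. Its transition operator $\mathcal K$, acting on $\mathbb R^V$-valued functions of $\omega$, satisfies
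$$E\langle f,\mathcal Kh\rangle=E\big\langle E[f|Q],E[h|Q]\big\rangle .$$
It is therefore self-adjoint and positive semidefinite. Let $\beta_j\ge0$ be its eigenvalues, and let $a_j$ be the squared norms of the corresponding components of $x$. Then $\sum_j a_j\le N$, and $\sum_j a_j\beta_j\ge\delta^2N$ by (2). Hölder's inequality gives
$$E_g\langle x_0,x_k\rangle=\sum_ja_j\beta_j^k\ge\delta^{2k}N. \tag{3}$$

*Relative entropy.* Let $D$ be the relative entropy of the guided process with respect to the free one. Write $\mu(\cdot|M^-)$ for the uniform distribution on pairings containing $M^-$. This is also the conditional distribution of a $\mu$-random pairing given that its thinning is $M^-$. As $W$ is determined by $(\omega,M^-)$, and the thinning is independent of $x$ given $M$,
$$\Pr(\omega|Q)=\frac{\Pr(M|M^-)\,\kappa(x|M)}{\Pr(W|M^-)} .$$
In the guided process $(Q_i,\omega_{i+1})$ is distributed as $(Q,\omega)$. Each of the $k$ steps therefore contributes the same amount, and
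$$D=k\Big(H(W|M^-)+E\log\frac{\Pr(M|M^-)}{\mu(M|M^-)}\Big).$$
The conditional entropy $H(W|M^-)$ is at most $cN+\log2$. By the chain rule, the second term is at most the relative entropy of the distribution of $M$ with respect to $\mu$, which is at most $cN$ by (b). Hence
$$D\le3kcN. \tag{4}$$

*The surviving edges.* For an edge $e$ of $M_0$, let $\tau(e)$ be the least $i\in\{1,\dots,k\}$ with $e\notin M_{i-1}^-$, and let $\tau(e)=\infty$ if there is none. In both processes, given $\omega_0$, the variables $\tau(e)$ are independent, with a common distribution depending only on $t$ and $k$. In particular $\Pr(\tau(e)=\infty)=(1-t)^k$.

Define the *skeleton* $\Sigma$ as follows. It contains the edges with $\tau=\infty$. For every other edge $e$ of $M_0$ it records the label $\tau(e)$ on both half-edges of $e$, but does not record that they were paired. A component of $\Sigma$ is *small* if it has at most $R$ vertices.

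Let $U$ be the set of vertices outside the small components. Each $v\in U$ lies in a tree consisting of $R$ edges with $\tau=\infty$. There are at most $d^{2R}$ trees with $R$ edges through $v$ in $M_0$, since each is traced by a walk of length $2R$ from $v$. By (1),
$$E_g|U|\le2^{-R}N. \tag{5}$$

For each isomorphism class $\theta$ of rooted small components, with labels and sides taken into account, let $O_\theta$ be the set of vertices $v$ whose component, rooted at $v$, belongs to $\theta$. The number of classes is bounded in terms of $d,k,R$. Write
$$x_0=x_0\mathbf 1_U+u+z,$$
where $u$ and $z$ vanish on $U$, and on each $O_\theta$ the vector $u$ is the average of $x_0$ over $O_\theta$. Thus $|z_v|\le2$, and $z$ sums to zero on each $O_\theta$.

Condition on $\omega_0$. The event $v\in O_\theta$ depends only on the values of $\tau$ in the ball of radius $R$ around $v$ in $M_0$, and its probability depends only on the $R$-type of $v$. By (c), the sum $\sum_{v\in O_\theta}x_0(v)$ has mean zero. Its variance is $O(N)$, because the events for vertices at distance greater than $2R$ are independent. Therefore
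$$E_g\|u\|_1=\sum_\theta E_g\Big|\sum_{v\in O_\theta}x_0(v)\Big|=O(\sqrt N), \tag{6}$$
with a constant depending only on $d,k,R$.

*Symmetry of the free process.* In the free process, conditioned on $\omega_0$ and $\tau$, the pair $\omega_k$ can be generated from $\Sigma$ alone. Indeed, for $i=1,\dots,k$ we erase with probability $t$ each current edge created in an earlier round. We add the released half-edges to those labelled $i$, and pair this collection uniformly at random. At the end we add the edges of $\Sigma$ to get $M_k$, and draw $x_k$ using $\kappa$.

This procedure commutes with $\Gamma$. Let $\Lambda\le\Gamma$ be the group of automorphisms of $\Sigma$ that fix the vertices of $U$ and their half-edges. It follows that the conditional distribution of $x_k$ is $\Lambda$-invariant.

Fix $y\in[-1,1]^V$ and let $\gamma$ be uniform in $\Lambda$. The orbits of $\Lambda$ on $V\setminus U$ are the nonempty sets $O_\theta$, so $E\langle z,\gamma y\rangle=0$. Expose $\gamma$ on one small component at a time, in at most $N$ steps. For two possible outcomes of a step, the two sets of completions of $\gamma$ are in bijection, by composition with an automorphism supported on at most two small components. This composition changes at most $2R$ coordinates of $\gamma y$, and so changes $\langle z,\gamma y\rangle$ by at most $8R$.

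Each difference of the exposure martingale thus lies, given the past, in an interval of length $8R$. Hoeffding's lemma gives $Ee^{s\langle z,\gamma y\rangle}\le e^{8s^2R^2N}$ for every $s>0$. Taking $y=x_k$ and averaging, we obtain
$$E_f\,e^{s\langle z,x_k\rangle}\le e^{8s^2R^2N}. \tag{7}$$

*Comparison.* Every function $F$ of the sequence satisfies the entropy inequality $E_gF\le D+\log E_fe^F$. Apply it to $F=s\langle z,x_k\rangle$. By (4) and (7),
$$E_g\langle z,x_k\rangle\le\min_{s>0}\Big(\frac{3kc}s+8sR^2\Big)N\le10R\sqrt{kc}\,N .$$
Together with (1), (5) and (6), this gives
$$E_g\langle x_0,x_k\rangle\le\tfrac12\delta^{2k}N+O(\sqrt N),$$
which contradicts (3) for large $N$. □

**Corollary 2.4** *In the setting of Lemma 2.3, let $X\subset\mathbb R^V$ be a subspace of dimension at most $cN/2$ depending only on $M^-$, and let $\Pi_X$ be the orthogonal projection onto it. Then $E\|\Pi_Xx\|\le2\delta\sqrt N$.*

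**Proof:** Let $\mathcal L(M^-)$ be a $\frac12$-net of the unit ball of $X$, of size at most $5^{\dim X}\le e^{cN}$. Then $\|\Pi_Xx\|\le2\max_{w\in\mathcal L(M^-)}|\langle x,w\rangle|$. □

**Proof of Theorem 1.2:** For part (i) we use duality to find a random cut on which all local matrices do badly. We then take a low rank approximation computed from the thinned graph. By Corollary 2.4 it is almost blind to the non-local part of the cut, and so does no better on this cut than a local matrix.

Put
$$t=\frac{\epsilon}{8d},\qquad \delta=\frac{\epsilon t}{200d},$$
take $R$ and $c$ from Lemma 2.3, and let $r=cn/2$. To a pairing $M$ associate the $n$ by $n$ matrix $A$ of edge multiplicities, with loops counted twice. Its row and column sums are at most $d$. In the bipartite case, vectors indexed by one side are extended by zero to $V$.

Let $\mathcal E$ be the set of pairings satisfying
$$e_r(A)<\operatorname{loc}_R(A)-\epsilon n. \tag{8}$$
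This set is $\Gamma$-invariant. We claim that $\mu(\mathcal E)<e^{-cN}$. Suppose not, and let $M$ be uniform in $\mathcal E$.

The unit ball of the norm dual to the cut-norm is the convex hull of the matrices $\pm\mathbf 1_S\mathbf 1_T^t$. By the Hahn–Banach theorem, for each $M$ there is a random triple $(\sigma,S,T)$, with $\sigma=\pm1$, such that
$$E\big[\sigma\,\mathbf 1_S^t(A-L)\mathbf 1_T\,\big|\,M\big]=\operatorname{loc}_R(A)\qquad\text{for every $R$-local } L. \tag{9}$$
Applying an independent uniform element of $\Gamma$ to $(M,S,T)$ preserves (9) and the distribution of $M$. We may thus assume that the joint distribution is $\Gamma$-invariant. With $P=P_M$, put
$$x=\mathbf 1_S-P\mathbf 1_S,\qquad y=\mathbf 1_T-P\mathbf 1_T .$$
Both $(M,x)$ and $(M,y)$ satisfy the assumptions of Lemma 2.3.

Let $A^-$ be the matrix of the $t$-thinning $M^-$. Choose, as a function of $M^-$, a matrix $B$ of rank at most $r$ with $\|A^--B\|_C=e_r(A^-)$. Then
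$$\|B\|_C\le2dn,\qquad \|A-B\|_C\le e_r(A)+2\|A-A^-\|_C,\qquad E\|A-A^-\|_C\le tdn .$$

Following [1], we discard a few heavy rows and columns. Take $p,q$ from Lemma 2.1. Obtain $B'$ from $B$ by setting to zero the rows with $p_i>1/(tn)$ and the columns with $q_j>1/(tn)$. The matrix $B'$ depends only on $M^-$, has rank at most $r$, and has spectral norm at most $16d/t$.

At most $tn$ rows and $tn$ columns were discarded, and the entries of $A$ in them sum to at most $2tdn$. Passing to a submatrix does not increase the cut-norm, so
$$E\|A-B'\|_C\le Ee_r(A)+4tdn=Ee_r(A)+\frac{\epsilon n}2. \tag{10}$$

The matrix $L=PB'P$ is $R$-local and is determined by $(M,M^-)$. Given $M$, the triple $(\sigma,S,T)$ is independent of $M^-$. Hence (9) gives
$$E\operatorname{loc}_R(A)=E\big[\sigma\,\mathbf 1_S^t(A-L)\mathbf 1_T\big]\le E\|A-B'\|_C+E\big|\mathbf 1_S^t(B'-L)\mathbf 1_T\big|. \tag{11}$$
Let $X$ and $Y$ be the column space and the row space of $B'$. Then
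$$\big|\mathbf 1_S^t(B'-L)\mathbf 1_T\big|=\big|x^tB'\mathbf 1_T+(P\mathbf 1_S)^tB'y\big|\le\frac{16d}t\sqrt n\,\big(\|\Pi_Xx\|+\|\Pi_Yy\|\big).$$
By Corollary 2.4 the expectation of the right-hand side is at most $64d\delta\sqrt{nN}/t\le\epsilon n/2$. With (10) and (11) this yields
$$E\operatorname{loc}_R(A)\le Ee_r(A)+\epsilon n,$$
contradicting (8). The claim follows, and by Lemma 2.2 part (i) holds with $c/2$ in place of $c$.

For part (ii), let $Z$ be the set of vertices of degree greater than $d$, and obtain $A'$ from $A$ by deleting all edges meeting $Z$. The empirical degree distribution converges in probability to the Poisson distribution with mean $\lambda$, and the average degree converges to $\lambda$. We can therefore fix $d=d(\lambda,\epsilon)$ so that with high probability $\|A-A'\|_C\le\epsilon n/4$.

Condition on all the degrees and on the edges meeting $Z$. Graphs with the same number of edges are equally likely, so $A'$ now follows a $d$-bounded model. Apply part (i) with $\epsilon/2$, and let $r$ be the number of possible $R$-types. With high probability
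$$e_r(A)\le\operatorname{loc}_R(A')+\frac{\epsilon n}4\le e_{cn}(A')+\frac{3\epsilon n}4\le e_{cn}(A)+\epsilon n .\qquad\square$$

**Proof of Theorem 1.1:** Take $R$ and $c$ from Theorem 1.2(i) with $\epsilon/2$. Let $L$ be a closest $R$-local matrix to $A$, so that $\|L\|_C\le2dn$.

By Lemma 2.2, with high probability the ball of radius $R$ is a tree for all but at most $\sqrt n$ vertices. The rows with this property share one type, and so do the columns. Hence $L$ equals a constant $\alpha$ on a submatrix with at least $n-\sqrt n$ rows and columns. The bound on $\|L\|_C$ gives $\alpha=O(1/n)$. Outside this submatrix, the absolute values of the entries of $A-\alpha J$ sum to $O(\sqrt n)$. Therefore, with high probability,
$$\|A-\alpha J\|_C\le\operatorname{loc}_R(A)+O(\sqrt n)\le e_{cn}(A)+\epsilon n .\qquad\square$$

**Proof of Theorem 1.3:** Take $R$ and $c$ from Lemma 2.3 with $t=\epsilon/(2d)$ and $\delta=\epsilon/8$. Fix integers $s$ and $m$. Call a set *good* for a pairing if it has size $s$ and the number of edges leaving it is within $\epsilon n$ of $m$. Call a sequence of good sets *spread* if all its pairwise intersections have size within $\epsilon n$ of $s^2/n$.

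Let $\mathcal E$ be the $\Gamma$-invariant set of pairings with the following three properties:

- all but at most $\sqrt n$ balls of radius $R$ are trees;
- some set of size $s$ has exactly $m$ edges leaving it;
- every spread sequence has length less than $e^{cn}$.

For each $M\in\mathcal E$ fix a longest spread sequence $\mathcal F(M)$.

Suppose that $\mu(\mathcal E)\ge e^{-cn}$. Choose $M$ uniformly in $\mathcal E$, and choose $S$ uniformly among the sets of size $s$ with exactly $m$ edges leaving them. Put $x=\mathbf 1_S-P_M\mathbf 1_S$. Let $M^*\in\mathcal E$ be a pairing containing $M^-$, chosen as a function of $M^-$ alone.

The expected number of erased edges is $\epsilon n/4$, so $S$ is good for $M^*$ with probability at least $3/4$. Apply Lemma 2.3 to the vectors $\mathbf 1_Y/\sqrt n$ with $Y\in\mathcal F(M^*)$. By Markov's inequality, with probability at least $3/4$ all these $Y$ satisfy $|\langle x,\mathbf 1_Y\rangle|\le\epsilon n/2$. Since all but at most $\sqrt n$ vertices have the same type in $M$,
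$$\langle x,\mathbf 1_Y\rangle=|S\cap Y|-s^2/n+O(\sqrt n).$$
Thus with positive probability $S$ can be appended to $\mathcal F(M^*)$, a contradiction.

Hence $\mu(\mathcal E)<e^{-cn}$. A union bound over the $O(n^2)$ pairs $(s,m)$ and Lemma 2.2 finish the proof. □

## 3 Concluding remarks

- A cut matrix, in the sense of [13], is a multiple of some $\mathbf 1_S\mathbf 1_T^t$. A constant matrix is a single cut matrix, and an $R$-local matrix is a sum of boundedly many. Theorems 1.1 and 1.2 therefore remain true if rank is replaced throughout by the number of terms in a cut decomposition.

- Deterministic regular graphs can need intermediate ranks. For large fixed $d$, take $r$ disjoint copies of a $d$-regular graph whose nontrivial eigenvalues are $O(\sqrt d)$, with $n$ vertices in total. Rank $r$ gives error $O(\sqrt d\,n)$. Summing over blocks as in [1] shows that error $dn/16$ already requires rank $\Omega(r)$.

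- For fixed $d$, the choices in (1) give $R=O(\epsilon^{-1}\log(2/\epsilon))$ and $c=\exp(-O(\epsilon^{-1}\log(2/\epsilon)))$ in Theorems 1.1 and 1.2(i). We do not know whether $c$ can be taken polynomial in $\epsilon$.

- Bounded degrees enter the proof of Lemma 2.3 in an essential way: a bounded number of thinnings must break the graph into small components. It would be interesting to decide whether the same jump occurs for $G(n,1/2)$, where the natural scale of the error is $n^{3/2}$.
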